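# The Sample Complexity of Estimating the Mass of an Unknown Convex Set from Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner observes samples from a known distribution $\mu$ on $\mathbf R^d$, conditioned on an unknown convex set $K$, and must estimate the survival probability $\mu(K)$. For the Gaussian, the algorithm of Kontonis, Tzamos and Zampetakis uses $d^{\mathrm{poly}(1/\alpha)\sqrt d}$ samples when $\mu(K)\ge\alpha$. This article determines the logarithm of the sample complexity, up to a factor $O(\log^2 d)$, jointly in the dimension, the mass and the accuracy. The result holds for each member of a broad class of spherically symmetric distributions, including all log-concave ones and the multivariate Student distributions. The answer is an explicit function of the one-dimensional law of $|X|^d$. For the Gaussian at fixed accuracy it is $\min\{d^{1/2},\ d^{1/3}+(d\log(1/\alpha))^{1/4}\}$. At fixed mass, the sample complexity is at most quasi-polynomial for the Cauchy distribution, and every rate $\exp(d^{\kappa+o(1)})$ with $0<\kappa\le 1/2$ occurs for some $\mu$.

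**Keyterms:** truncated statistics, learning from positive examples, convex sets, sample complexity

## I. Introduction

In truncated statistics, an observation is recorded only if it falls in a survival set $K$ [1-3]. When $K$ is unknown, a basic task is to estimate the fraction of the population that survives. Some restriction on $K$ is necessary, and convexity is a standard one.

For a Gaussian population with survival probability at least $\alpha$, Kontonis, Tzamos and Zampetakis [2] learn a convex $K$, and hence its mass, from $d^{\mathrm{poly}(1/\alpha,1/\varepsilon)\sqrt d}$ samples. Their method also handles unknown Gaussian parameters. Learning the set requires $2^{\Omega(\sqrt d)}$ examples even with labels [4], whereas merely detecting a convex truncation takes $O(d)$ samples [5]. For a uniform population, the task is Lovász's problem of estimating volume from random points [6, 7]. Eldan [6] proved that it needs $\exp(d^{\kappa})$ samples for a small unspecified $\kappa>0$, and the absence of a matching upper bound is noted in [2]. These results leave open how many samples the mass requires, and how that number depends on $\alpha$ and on the population.

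We answer these questions for spherically symmetric populations. Let $X\sim\mu$ have density $w(|x|)$. Call $\mu$ *regular* if $w$ is nonincreasing and $\log|X|$ has a log-concave density whose supremum is at least $1/d$. The last condition only excludes laws spread over extremely many scales.

Let $n^*(\mu,\alpha,\varepsilon)$ be the least $n$ for which some estimator has the following property. For every closed convex $K$ with $\mu(K)\ge\alpha$, given $n$ independent samples from $\mu(\cdot\mid K)$, it is within $\varepsilon\mu(K)$ of $\mu(K)$ with probability at least $2/3$.

Let $F$ be the distribution function of $Z=|X|^d$, the *super-radius* of Oyang et al. [8], and put

$$\Psi_a(t)=\log\frac{a}{F\left(e^{-td}F^{-1}(a)\right)}.$$

Thus shrinking the centered ball of mass $a$ by the factor $e^{-t}$ multiplies its mass by $e^{-\Psi_a(t)}$. With $D=\log(1/\alpha)$, $\bar D=\min(D,d)$ and $\ell=\log(1/\varepsilon)$, define

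$$\mathcal E=\min_{0<t\le1}\left\{\frac{\ell}{t}+t\bar D+\Psi_\alpha(t)\right\}.\tag{1}$$

Our main result, Theorem 5, is that every regular $\mu$ satisfies

$$c\,\mathcal E\le\log n^*(\mu,\alpha,\varepsilon)\le C\,\mathcal E\log^2 d.$$

Here and below, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. The dimension exceeds an absolute constant, $0<\alpha\le1/4$ and $0<\varepsilon\le1/100$. The upper bound above also assumes $D\le e^{\sqrt d}$.

Section II constructs the estimator and bounds its sample size. Section III proves the lower bound and evaluates $\mathcal E$ for standard distributions. Section IV concludes.

## II. The Proposed Estimator

If $q$ is a probability density supported where $w>0$, then the mean of $q/w$ under $\mu(\cdot\mid K)$ is $q(K)/\mu(K)$. This identity underlies the estimator of Gelfand and Dey [9]. To use it, we need a kernel $q$ that lies almost entirely in $K$ and is spread widely enough for the sample to hit it. We will construct a fixed dictionary containing such a kernel for every convex $K$, and let the data choose among its members.

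We begin with the one-dimensional facts that will be needed. Write $B$ for the closed unit ball and $\omega_d$ for its volume. Let $U=\log|X|$ have density $p$ and quantile function $Q$, and put $I=p\circ Q$. Then

$$p(u)=d\,\omega_d\,e^{du}\,w(e^u).\tag{2}$$

Every spherically symmetric log-concave density is regular. Indeed, $-\log w$ is convex and nondecreasing, so $p$ is log-concave. Rescale so that its mode is $0$. Then $d$ is a subgradient of $-\log w$ at $1$, so $p(u)\le p(0)e^{-d(e^u-1-u)}$. Integrating gives $p(0)\ge1/e$.

**Theorem 1:** Let $\mu$ be regular, $0<a<1$ and $t\ge0$.

1. We have $w(r)\,\mathrm{vol}(rB)\le1$ for all $r>0$, $p\le d$, and $\Psi_a(t)\le td$.
2. We have $I(a)\ge\min(a,1-a)\sup p$.
3. If $a\le1/2$ and $k\ge1$, then $\Psi_{a/k}(t/(2k))\le\Psi_a(t)$.
4. If $u\ge Q(a)$, then $p(u)\le e^{\Psi_a(t)}p(u-t)$.

**Proof:**
As in [8], passing to the super-radius removes the Jacobian of polar coordinates: $Z$ has density $\omega_d w(z^{1/d})$. This is nonincreasing, so $zF'(z)\le F(z)\le1$ and $F(e^{-td}z)\ge e^{-td}F(z)$. Part 1 follows.

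The function $I$ is nonnegative, and it is concave because $I'=(\log p)'\circ Q$ (see [10]). This gives part 2. It also gives $I(y/k)\le I(y)/(1-y)\le2I(y)$ for $y\le1/2$. With $s=\Psi_a(t)$, we therefore have

$$Q(a/k)-Q(ae^{-s}/k)=\int_{ae^{-s}}^a\frac{dy}{kI(y/k)}\ge\frac1{2k}\int_{ae^{-s}}^a\frac{dy}{I(y)}=\frac t{2k},$$

which is part 3.

For part 4 we may assume $p(u)>0$. Log-concavity gives $p(y-t)\le p(y)\,p(u-t)/p(u)$ for $y\le u$. Integrate over $y\le Q(a)$.

□

The next theorem does not involve $\mu$. It says that a convex subset of a ball nearly contains the support of a simple kernel. The kernel loses a factor of about $e^{-td}$ in volume, but lies in a ball that is smaller by almost the same factor.

**Theorem 2:** Let $0<t\le1$ and $V\ge1$, and put

$$t'=\max\left\{0,\ t-\frac{7t(V+\log d)+3}{d}\right\}.$$

There is a finite family $\mathcal Q$ of probability densities supported in $e^{-t'}B$, with

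$$\log|\mathcal Q|\le V\exp\left(Ct^{-1}\log d\,\log(d/\varepsilon)\right),$$

that has the following property. For every closed convex $K\subset B$ with $\mathrm{vol}(K)\ge e^{-V}\omega_d$, some $q\in\mathcal Q$ satisfies

$$q(K)\ge1-\varepsilon\qquad\text{and}\qquad\sup q\le\frac{11\,d\,e^{td}}{\mathrm{vol}(K)}.$$

**Proof:**
Let $G$ be a standard Gaussian vector with density $\gamma$, and let $\xi$ be uniform on $\sqrt dB$. Stirling's formula gives

$$\omega_d\ge d^{-1}(2\pi e/d)^{d/2}.\tag{3}$$

Hence the density of $\xi$ is at most $d(2\pi e)^{-d/2}$, and so is everywhere at most $d\gamma$.

*Step 1: a smoothed transport map.* By the theorems of Brenier [11] and McCann [12], there is a convex function on $\mathbf R^d$ whose gradient $T$ sends $G$ to the uniform law on $K$. Moreover, the absolutely continuous part $H$ of its distributional Hessian satisfies $\det H=\mathrm{vol}(K)\gamma$ almost everywhere. Put $\sigma^2=1-e^{-2t}$ and

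$$Y_x=T(e^{-t}x+\sigma G),\qquad S_K(x)=E\,Y_x,\qquad \bar H(x)=\sigma^{-1}E\,[Y_xG^{\top}].$$

The map $S_K$ is smooth, takes values in $K$, and has Jacobian matrix $e^{-t}\bar H$.

By integration by parts, $\bar H(x)$ is the integral of the density of $e^{-t}x+\sigma G$ against the distributional Hessian. That Hessian is a positive semidefinite matrix measure. Hence $\bar H(x)$ is symmetric and

$$\bar H(x)\succeq E\,H(e^{-t}x+\sigma G)\succ0.$$

In particular, $S_K$ is injective. As in [12], we now use the concavity of $\log\det$. For $|x|^2\le d$ it gives

$$\log\det\bar H(x)\ge\log\mathrm{vol}(K)-\frac d2\log2\pi-\frac{e^{-2t}|x|^2+\sigma^2d}2\ge\log\frac{\mathrm{vol}(K)}{(2\pi e)^{d/2}}.\tag{4}$$

*Step 2: smoothing moves the image inward.* Bessel's inequality and the arithmetic-geometric mean inequality give

$$1\ge E|Y_x|^2\ge|S_K(x)|^2+\sigma^2\|\bar H(x)\|_{\mathrm{HS}}^2\ge|S_K(x)|^2+\sigma^2d\,(\det\bar H(x))^{2/d}.$$

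Let $|x|^2\le d$ and put $b=(V+\log d)/d$. By (3) and (4), $d(\det\bar H(x))^{2/d}\ge e^{-2b}\ge1-2b$. Thus $|S_K(x)|^2\le e^{-2t}(1+2b(e^{2t}-1))$. Since $e^{2t}-1\le7t$,

$$|S_K(x)|\le e^{-t+7tb}.\tag{5}$$

*Step 3: grouping the sets.* By John's theorem [13], there are $a_0$ and $A_0$ with

$$a_0+A_0B\subset K\subset a_0+dA_0B.$$

Here $|a_0|\le1$, $\|A_0\|\le1$ and $|\det A_0|\ge\delta:=e^{-V}d^{-d}$, so every singular value of $A_0$ is at least $\delta$. Round the entries of $a_0$ and $A_0/2$ to multiples of $\delta/(8d)$, obtaining $a$ and $A$. Then $|A_0^{-1}(a-a_0)|$ and $\|A_0^{-1}A-\mathrm{Id}/2\|$ are at most $1/8$. It follows that

$$a+AB\subset K\subset a+3dAB.\tag{6}$$

At most $(Cd/\delta)^{d^2+d}$ pairs $(a,A)$ arise.

Fix one pair. By (6), $A^{-1}(T-a)$ has norm at most $3d$ in $L^2(\gamma)$. The map $A^{-1}(S_K-a)$ is obtained from it by multiplying the Hermite component of degree $j$ by $e^{-tj}$. We truncate this expansion, as in [4]. Put

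$$\eta=\sqrt{\varepsilon/d^3},\qquad k=\lceil t^{-1}\log(12d/\eta)\rceil.$$

The part of degree above $k$ has norm at most $\eta/4$. The remaining part lies in a ball of radius $3d$ in a space of dimension at most $d(d+1)^k$. That ball is covered by $(1+24d/\eta)^{d(d+1)^k}$ balls of radius $\eta/4$.

We can therefore partition the admissible sets into classes such that any two members $K,K'$ of a class have the same pair $(a,A)$, have the same value of $\lfloor\log\mathrm{vol}\rfloor$, and satisfy

$$\|A^{-1}(S_K-S_{K'})\|_{L^2(\gamma)}\le\eta.\tag{7}$$

Multiplying the three counts shows that the number of classes obeys the bound claimed for $|\mathcal Q|$.

*Step 4: the kernels.* Choose a representative $K'$ in each class, and let $q$ be the density of $R(\xi)$, where

$$R=(1-1/d)S_{K'}+a/d.$$

We have $|R|\le1$, and (5) gives $|R(\xi)|\le e^{-t+7tb}+1/d\le e^{-t+7tb+3/d}$. So $q$ is supported in $e^{-t'}B$. For every $K$ in the class, (4) and a change of variables give

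$$\sup q\le\frac{d\,e^{td}}{(1-1/d)^d\,\mathrm{vol}(K')}\le\frac{11\,d\,e^{td}}{\mathrm{vol}(K)}.$$

Finally, write

$$R=(1-1/d)S_K+\tfrac1d\left[a+(d-1)(S_{K'}-S_K)\right].$$

By (6) and convexity, $R(x)\in K$ whenever $|A^{-1}(S_{K'}-S_K)(x)|\le1/d$. By (7), the exceptional set has Gaussian measure at most $d^2\eta^2$. Hence $\xi$ falls in it with probability at most $d^3\eta^2=\varepsilon$.

□

The estimator uses rescaled copies of this dictionary. Each kernel yields a lower confidence bound on $1/\mu(K)$, and the largest bound is selected.

**Theorem 3:** For regular $\mu$ and every $0<t\le1$,

$$\log n^*(\mu,\alpha,\varepsilon)\le C\left(\frac{\log d\,\log(d/\varepsilon)}t+t\bar D+\Psi_\alpha(t)+\log D\right).$$

**Proof:**
Let $u_-=Q(\alpha/4)$ and $u_+=Q(1-\alpha/4)$. By regularity and parts 1 and 2 of Theorem 1,

$$u_+-u_-=\int_{\alpha/4}^{1-\alpha/4}\frac{dy}{I(y)}\le2d\log(2/\alpha),\qquad\frac{p(u_-)}{p(u_+)}\le\frac{4d^2}\alpha.$$

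By (2), the annulus $e^{u_-}\le|x|\le e^{u_+}$ can thus be cut into at most $4d^2D$ shells, on each of which $w$ varies by a factor of at most $e$.

If $\mu(K)\ge\alpha$, the annulus carries at least half of $\mu(K)$. So the outer radius $r$ of some shell satisfies

$$w(r)\,\mathrm{vol}(K\cap rB)\ge\frac{\mu(K)}{22d^2D}.\tag{8}$$

By Theorem 1(1), this implies $\mathrm{vol}(K\cap rB)\ge e^{-V}\mathrm{vol}(rB)$, where $V=D+\log(22d^2D)$.

Apply Theorem 2 with this $V$, accuracy $\varepsilon/4$ and time $\tau=t/8$. Let $\tau'$ be the corresponding value of $t'$. Rescale the resulting family by the outer radius of every shell, obtaining densities $q_1,\dots,q_N$ that do not depend on $K$. Given the sample $X_1,\dots,X_n$, put

$$\kappa_j(x)=\frac{q_j(x)}{w(|x|)},\qquad\zeta=\sqrt{\frac{\log(6N)}{2n}},\qquad\hat\theta=\max_j\left\{\frac1n\sum_{i=1}^n\kappa_j(X_i)-\zeta\sup\kappa_j\right\}.$$

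The estimate of $\mu(K)$ is $1/\hat\theta$, or $1$ if $\hat\theta\le0$.

By Hoeffding's inequality and a union bound, with probability at least $2/3$ every empirical mean is within $\zeta\sup\kappa_j$ of $q_j(K)/\mu(K)$. On this event $\hat\theta\le1/\mu(K)$.

For the reverse bound, take the $q_j$ that Theorem 2 provides for $K\cap rB$, with $r$ as in (8). It satisfies $q_j(K)\ge1-\varepsilon/4$. Writing $u=\log r$ and using (2) and the monotonicity of $w$,

$$\sup\kappa_j\le\frac{11\,d\,e^{\tau d}}{\mathrm{vol}(K\cap rB)\,w(re^{-\tau'})}=\frac{11\,d\,e^{(\tau-\tau')d}}{\mathrm{vol}(K\cap rB)\,w(r)}\cdot\frac{p(u)}{p(u-\tau')}.$$

The definition of $\tau'$ gives $(\tau-\tau')d\le t\bar D+C\log(dD)$. By parts 4 and 3 of Theorem 1,

$$\log\frac{p(u)}{p(u-\tau')}\le\Psi_{\alpha/4}(t/8)\le\Psi_\alpha(t).$$

Together with (8), these bounds give

$$\sup\kappa_j\le e^\Gamma/\mu(K),\qquad\Gamma=t\bar D+\Psi_\alpha(t)+C\log(dD).$$

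If $n\ge32e^{2\Gamma}\varepsilon^{-2}\log(6N)$, then on the same event

$$\hat\theta\ge\frac{1-\varepsilon/4-2\zeta e^\Gamma}{\mu(K)}\ge\frac{1-\varepsilon/2}{\mu(K)}.$$

Thus $\mu(K)\le1/\hat\theta\le(1+\varepsilon)\mu(K)$. The bound on $|\mathcal Q|$ in Theorem 2 completes the proof.

□

## III. Lower Bounds and Examples

This section shows that each term of (1) is necessary. The overall strategy is Eldan's [6]: remove pieces of a ball by a Poisson process, and choose two such processes whose radial survival profiles are proportional on most of the mass. Related random polytopes appear in [14]. Our cuts have the exponential form used in the Brown–Resnick process [15], which lets us prescribe the profile exactly and bound correlations in closed form.

**Theorem 4:** Let $\lambda$ be a spherically symmetric probability measure on $B$. Suppose that

$$10^4\ell\le s\le d\qquad\text{and}\qquad\lambda(e^{-4\ell/s}B)\le e^{-s}.$$

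Then $n^*(\lambda,1/2,\varepsilon)\ge e^{s/4800}$, where $n^*$ is defined as before with mass threshold $1/2$. The bound holds even if $K$ is known to lie in $B$.

**Proof:**
*Step 1: two profiles.* Put $m=s/24$ and $\Delta=4\varepsilon$. For $x\in B$, let

$$g_0(x)=\tfrac14e^{m(|x|^2-1)},\qquad g_1(x)=\begin{cases}g_0(x)+\Delta,&g_0(x)\ge\Delta,\\[2pt]2\sqrt{\Delta g_0(x)},&g_0(x)<\Delta.\end{cases}$$

Then $0<g_0\le g_1\le0.29$. Moreover, $\log g_1$ is a convex function of $\log g_0$ with slope at least $1/2$. Hence $\log g_j(x)-m|x|^2/2$ is convex for $j=0,1$.

Since $\log(1/(16\varepsilon))\ge\ell/3$, the inequality $g_0(x)<\Delta$ forces $|x|^2<1-8\ell/s$. Therefore

$$\lambda(g_0<\Delta)\le e^{-s}.\tag{9}$$

Let $M_j=\int e^{-g_j}d\lambda\ge0.74$, and let $\lambda_j$ have density $e^{-g_j}/M_j$ with respect to $\lambda$. The measures $\lambda_0$ and $\lambda_1$ are proportional outside the set in (9). Consequently,

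$$\mathrm{TV}(\lambda_0,\lambda_1)\le2e^{-s},\qquad M_0-M_1\ge(1-e^{-\Delta})e^{-1/4}(1-e^{-s})\ge3\varepsilon.\tag{10}$$

*Step 2: random convex sets.* Fix $j$, and write $g=g_j$ and $M=M_j$. Take a Poisson process of points $(\theta,y)\in\mathbf R^d\times(0,\infty)$ with intensity $\Lambda=N(0,m\,\mathrm{Id})\otimes\mathrm{Leb}$. Define

$$K=\left\{x\in B:\ g(x)\,e^{\langle\theta,x\rangle-m|x|^2/2}\le y\ \text{ for every point }(\theta,y)\right\}.$$

This set is closed and convex by Step 1.

Let $C_x$ be the set of pairs $(\theta,y)$ that exclude $x$. Then $\Lambda(C_x)=g(x)$, so $P(x\in K)=e^{-g(x)}$. Bounding a minimum by a geometric mean and computing the Gaussian integral gives

$$h(x,x'):=\Lambda(C_x\cap C_{x'})\le e^{-m|x-x'|^2/8}.$$

Let $x,x'$ be independent with law $\lambda$. We have $|x|\ge1/2$ except with probability $e^{-s}$. We have $\langle x,x'\rangle\le|x||x'|/2$ except with probability $e^{-d/8}$, by the standard bound on spherical caps [13]. When both hold, $|x-x'|>0.4$. Thus

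$$\iint h\,d\lambda\,d\lambda\le e^{-m/50}+e^{-s}+e^{-d/8}\le\chi:=3e^{-s/1200}.$$

The mean of $\lambda(K)$ is $M$. Since $e^h-1\le he^h$ and $h(x,x')\le g(x)$, its variance is

$$\iint e^{-g(x)-g(x')}\left(e^{h(x,x')}-1\right)d\lambda\,d\lambda\le\chi.$$

As $s\ge10^4\ell$, Chebyshev's inequality gives

$$P\left(|\lambda(K)-M|\le\varepsilon/4\right)\ge0.99.\tag{11}$$

*Step 3: the law of the sample.* Let $P_j$ be the law obtained by drawing $K$ and then drawing $n$ points from $\lambda(\cdot\mid K)$. If $\lambda(K)=0$, draw the points from $\lambda$ instead.

Fix $x_1,\dots,x_n$, and let $\mathcal A$ be the event that all of them lie in $K$. Then $P(\mathcal A)\ge\prod_ie^{-g(x_i)}$. Given $\mathcal A$, the process is Poisson on the complement of $\bigcup_iC_{x_i}$. Hence

$$P(x\in K\mid\mathcal A)\le e^{-g(x)}+\sum_ih(x,x_i).$$

With $\bar h(x')=\int h(x,x')\,d\lambda(x)$, this gives $E[\lambda(K)\mid\mathcal A]\le M+\sum_i\bar h(x_i)$.

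By Fubini's theorem, $P(\mathcal A,\ \lambda(K)=0)=0$ for almost every $(x_1,\dots,x_n)$. By Jensen's inequality, the density of $P_j$ with respect to $\lambda^{\otimes n}$ is therefore at least

$$\frac{P(\mathcal A)}{E[\lambda(K)\mid\mathcal A]^n}\ge\left(1-\frac nM\sum_i\bar h(x_i)\right)\prod_i\frac{e^{-g(x_i)}}M.$$

It follows that $\mathrm{TV}(P_j,\lambda_j^{\otimes n})\le n^2\chi/M^2\le2n^2\chi$. By (10),

$$\mathrm{TV}(P_0,P_1)\le4n^2\chi+2ne^{-s}\le14n^2e^{-s/1200}.$$

*Step 4: testing.* On the event in (11), $\lambda(K)\ge1/2$. So under $P_j$, a valid estimator is within $5\varepsilon/4$ of $M_j$ with probability at least $0.66$. By (10), the two target intervals are disjoint, and hence $\mathrm{TV}(P_0,P_1)\ge0.32$. This yields $n\ge0.15\,e^{s/2400}\ge e^{s/4800}$.

□

We apply Theorem 4 twice: to subsets of a centered ball, and to convex cones.

**Theorem 5:** For every regular $\mu$, we have $\log n^*(\mu,\alpha,\varepsilon)\ge c\,\mathcal E$. If $D\le e^{\sqrt d}$, then also $\log n^*(\mu,\alpha,\varepsilon)\le C\,\mathcal E\log^2d$.

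**Proof:**
If $D\le e^{\sqrt d}$, then $\log D\le\sqrt{\bar D}\le\mathcal E$. The upper bound is then Theorem 3 at the minimizer in (1).

For the lower bound, let $s_1$ solve $\Psi_\alpha(\ell/s_1)=s_1$, and let $s_2=\sqrt{\ell\bar D/8}$. Taking $t=\ell/\max(\ell,s_1,s_2)$ in (1) shows that $\mathcal E\le10\max(\ell,s_1,s_2)$. We treat the three quantities in turn.

*The term $\ell$.* The centered balls of masses $2\alpha$ and $2\alpha(1-3\varepsilon)$ have no common acceptable estimate. Their conditional laws are at total variation distance $3\varepsilon$. Hence $n^*\ge1/(9\varepsilon)\ge e^{\ell/2}$. This also covers each $s_i$ that is smaller than $10^4\ell$.

*The term $s_1$.* Suppose $s_1\ge10^4\ell$. Theorem 1(1) gives $s_1^2\le d\ell$, so $s_1\le d$. Theorem 1(3) gives

$$\Psi_{2\alpha}(4\ell/s_1)\ge\Psi_\alpha(\ell/s_1)=s_1.$$

After rescaling, Theorem 4 therefore applies to $\mu$ conditioned on the centered ball of mass $2\alpha$. Hence $\log n^*\ge cs_1$.

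*The term $s_2$.* Suppose $s_2\ge10^4\ell$. Then $\bar D\ge32$ and $s_2\le d-1$. Put $v^2=\bar D/(16d)$ and consider the cone $\mathcal C=\{x:x_d\ge v|x|\}$.

The last coordinate of a uniform direction has density $c_d(1-y^2)^{(d-3)/2}$, where $c_d\ge\sqrt{(d-2)/(2\pi)}$. Integrating over $[v,2v]$ gives

$$\mu(\mathcal C)\ge\tfrac12e^{-4dv^2}\ge2\alpha.$$

Let $\lambda$ be the law of $(x_1,\dots,x_{d-1})/x_d$ under $\mu(\cdot\mid\mathcal C)$. It lives on the ball $B'\subset\mathbf R^{d-1}$ of radius $\sqrt{v^{-2}-1}$, with density proportional to $(1+|y|^2)^{-d/2}$. On $B'$ we have $|y|^2/(1+|y|^2)\le1-v^2$. A change of variables therefore gives, for $\tau\ge0$,

$$\lambda(e^{-\tau}B')\le e^{-\tau(d-1)+\tau d(1-v^2)}\le e^{-\tau\bar D/32}.$$

At $\tau=4\ell/s_2$ the right side equals $e^{-s_2}$, so Theorem 4 applies in dimension $d-1$.

A closed convex $K\subset B'$ with $\lambda(K)\ge1/2$ generates a closed convex cone of mass $\mu(\mathcal C)\lambda(K)\ge\alpha$. A sample from that cone can be simulated from a sample from $\lambda(\cdot\mid K)$, because the radius is independent of the direction. Thus $\log n^*\ge cs_2$.

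□

It remains to evaluate $\mathcal E$, which is a one-dimensional calculation. For the uniform distribution on a ball, $\Psi_\alpha(t)=td$, so $\mathcal E\asymp\ell+\sqrt{d\ell}$. Two standard families are covered by a single formula.

**Theorem 6:** Let $\mu$ be one of the following.

1. The Student distribution with $1\le\nu\le d$ degrees of freedom. In this case put $J=\nu$.
2. The distribution with density proportional to $\exp(-|x|^\beta)$, where $1\le\beta\le d$. In this case put $J=\beta d$.

Then $\mu$ is regular, and

$$\mathcal E\asymp\ell+\min\left\{\sqrt{d\ell},\ \ (J\ell^2)^{1/3}+(JD\ell^2)^{1/4}+\sqrt{D\ell}\right\}.$$

**Proof:**
Rescale so that the mode of $p$ is $0$, and put $\phi=\log(p(0)/p)$. In the two cases, respectively,

$$\phi'(u)=\frac{d\nu(e^{2u}-1)}{\nu+de^{2u}}\qquad\text{and}\qquad\phi'(u)=d(e^{\beta u}-1).$$

Both derivatives are increasing, and both are at least $cJ\min(u,1)$ for $u\ge0$. For $u\le0$, their absolute values are of order $\min\{d,\nu(e^{2|u|}-1)\}$ and $d\min\{1,\beta|u|\}$. Integrating shows that in both cases

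$$|\phi'(u)|\asymp L(\phi(u))\quad(u\le0),\qquad\text{where }L(b)=\min\{d,\sqrt{Jb}+b\}.$$

For $u\le0$ and $a=P(U\le u)$, it follows that

$$\frac a{I(a)}=\int_{-\infty}^ue^{\phi(u)-\phi(y)}dy\asymp\int_0^\infty\frac{e^{-z}\,dz}{L(\phi(u)+z)}\asymp\frac1{L(1+\phi(u))}.\tag{12}$$

Also $L(1)\asymp\sqrt J$ and $\int_0^\infty e^{-\phi}\le C/\sqrt J$. Hence $p(0)\asymp\sqrt J$, which proves regularity, and $P(U\le0)\ge c$.

By (12), $a\asymp e^{-\phi(u)}L(1)/L(1+\phi(u))$. Since $L(1)\le L(1+b)\le(1+b)L(1)$, we get $1+\log(1/a)\asymp1+\phi(u)$. Therefore

$$I(a)/a\asymp L(\log(1/a))\qquad(a\le1/4).$$

Any such $a$ exceeding $P(U\le0)$ is bounded below by a constant, and is covered by Theorem 1(2).

Now $\Psi_\alpha'(t)=I(a)/a$ at $a=\alpha e^{-\Psi_\alpha(t)}$, so $\Psi_\alpha'\asymp L(D+\Psi_\alpha)$. For $t\le1$, Gronwall's inequality gives

$$\Psi_\alpha(t)\le Ct\left(\sqrt{JD}+D+\sqrt{J\Psi_\alpha(t)}\right).$$

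In the other direction, integrate $\Psi_\alpha'\ge cL(D)$ and $\Psi_\alpha'\ge c\min\{d,\sqrt{J\Psi_\alpha}\}$. Together with Theorem 1(1), these bounds yield

$$\Psi_\alpha(t)\asymp\min\left\{td,\ t^2J+t\sqrt{JD}+tD\right\}.$$

Substituting in (1) and minimizing over $t$ proves the theorem.

□

Table 1: The order of $\mathcal E$ at fixed accuracy, with $D=\log(1/\alpha)$.

| Distribution | Fixed mass | General mass |
|---|---|---|
| Cauchy | $1$ | $\min\{\sqrt d,\ \sqrt D\}$ |
| Student, $1\le\nu\le d$ | $\nu^{1/3}$ | $\min\{\sqrt d,\ \nu^{1/3}+(\nu D)^{1/4}+\sqrt D\}$ |
| Gaussian | $d^{1/3}$ | $\min\{\sqrt d,\ d^{1/3}+(dD)^{1/4}\}$ |
| Exponential power, $1\le\beta\le d$ | $\min\{\sqrt d,\ (\beta d)^{1/3}\}$ | $\min\{\sqrt d,\ (\beta d)^{1/3}+(\beta dD)^{1/4}\}$ |
| Uniform on a ball | $\sqr d$ | $\sqrt d$ |

The Gaussian row has three regimes. The exponent is of order $d^{1/3}$ until the mass drops to about $\exp(-d^{1/3})$. It then grows as $(dD)^{1/4}$, and it saturates at $\sqrt d$ once the mass is exponentially small. In particular, at fixed mass, estimating $\mu(K)$ takes far fewer samples than the $2^{\Omega(\sqrt d)}$ needed to learn $K$ [4].

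The last row, whose exponent is $\sqrt d$ at every mass, is volume estimation for a convex body inside a known ball.

## IV. Conclusion

For every regular spherically symmetric population, the difficulty of estimating the mass of an unknown convex set is given by (1). It depends on the population only through the mass that one centered ball loses when it is shrunk. For a known Gaussian, this lowers the exponent at fixed mass from about $d^{1/2}$ to $d^{1/3}$, replaces the polynomial dependence of that exponent on $1/\alpha$ by $(\log(1/\alpha))^{1/4}$, and shows that both powers are optimal.

The results have two limitations. The bounds on $\log n^*$ differ by a factor of order $\log^2d$, so in the Cauchy case they do not decide between polynomial and quasi-polynomial sample size. The estimator also searches a very large dictionary, and we do not know whether the same sample size can be attained in time polynomial in the number of samples.
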